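# How tight can an efficiently computable upper bound on the silhouette be?

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The average silhouette width (ASW) of a clustering is hard to interpret without knowing the largest ASW that the data permit. Sträng and Dinh asked whether an informative upper bound on this maximum can be computed efficiently. We show that the answer depends on the geometry of the data. For metrics of bounded doubling dimension, including every norm in fixed dimension, we give a deterministic polynomial-time algorithm that returns a clustering and an upper bound differing by any prescribed $\varepsilon>0$. The number and sizes of the clusters are unrestricted, and the degree of the polynomial depends on neither $\varepsilon$ nor the dimension. For general dissimilarity matrices, we prove that it is NP-hard to distinguish a maximum of at least $1-\varepsilon$ from a maximum of at most $\varepsilon$. In the worst case, the trivial bound 1 is therefore essentially the best efficient bound, unless P = NP. For Euclidean data of unbounded dimension, the maximum is NP-hard to approximate within any constant factor.

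## 1. Introduction

The silhouette width [2] compares the average distance from a point to its own cluster with its average distance to the nearest other cluster. Its mean over the dataset, the ASW, is used to compare clusterings, to select the number of clusters, and as an objective in its own right [3,4].

A low ASW may be the fault of the clustering or of the data. To tell which, one needs the maximum ASW over all clusterings of the dissimilarity matrix $\Delta$, which we denote by $\mathrm{OPT}(\Delta)$. Sträng and Dinh [1] bound it by maximizing the silhouette of each point separately. Their bound is fast, but they often find it far above the best known clustering, and they name tighter bounds as a main direction for future work. This leads to the following question.

> *Question: How close to* $\mathrm{OPT}(\Delta)$ *can an upper bound be, if it must be computable in polynomial time?*

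Our main contributions are as follows.

- **In bounded dimension, arbitrarily close.** We compute an interval of length $\varepsilon$ that contains $\mathrm{OPT}(\Delta)$, together with a clustering that attains its lower end (Theorem 1). Nothing is assumed about the optimal clustering.
- **For general dissimilarities, essentially no closer than the bound 1.** Unless P = NP, for every polynomial-time upper bound and every $\varepsilon>0$, there are matrices with $\mathrm{OPT}(\Delta)\le\varepsilon$ on which the bound is at least $1-\varepsilon$ (Theorem 2(a)).
- **For Euclidean data of unbounded dimension, not within any constant factor**, unless P = NP (Theorem 2(b)). The same result shows that the dimension assumption in Theorem 1 cannot be dropped.

Section 2 reviews related work and Section 3 gives definitions. Section 4 presents the algorithm, and Section 5 proves the hardness results. Section 6 discusses limitations. Table 1 lists the global notation. Other symbols are local to their section.

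**Table 1.** Notation.

| Symbol | Description |
|---|---|
| $X$, $n$ | Dataset and its size |
| $d(x,y)=\Delta_{xy}$ | Dissimilarity |
| $B(x,\rho)$ | Closed ball in $X$ |
| $f_C(x)$ | Average dissimilarity from $x$ to the set $C$ |
| $s(x)$ | Silhouette width of $x$ |
| $\kappa$ | Doubling constant |

## 2. Related work

The closest work is [1]. Its bound is sharp for each single point, but different points may need different clusterings to attain it. On $n$ equally spaced points of a line, for example, it equals $1-O(1/n)$, because each point can be paired with a neighbor.

*Silhouette optimization.* PAMSIL [3] and OSil [4] search for local maxima, and Lenssen and Schubert [5] give fast local search for the medoid silhouette. Lawless et al. [6] use a mixed-integer nonlinear formulation. Sarpe et al. [7] estimate the ASW of a *given* clustering with provable accuracy. None of these works gives a polynomial-time guarantee relative to the global maximum.

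*Average-distance conditions.* Daniely, Linial and Saks [8] study clusterings in which every point is closer, by a fixed factor, to its own cluster than to any other. They give an algorithm when all clusters have linear size, and prove NP-hardness without that assumption. Individual preference stability [9,10] is a related pointwise condition. Hardness of satisfying such a condition at every point does not by itself give a gap for the average.

*Techniques.* Dynamic programming over shifted hierarchical partitions is due to Arora [11] and, in doubling metrics, to Talwar [12]; see also [13]. Lemma 4 is a variant of these partitions. Our reduction starts from the PCP and parallel repetition theorems [14–16]. It uses the conflict graph of [17] and the high-girth construction of Erdős [18]. The main new ingredients are the structure result in Proposition 1 and the dissimilarity constructed in Section 5.

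## 3. Preliminaries

**Definition 1** (Dissimilarity matrix). Let $X=\{1,\dots,n\}$ with $n\ge4$. A **dissimilarity matrix** is a symmetric, non-negative, rational $n\times n$ matrix with zero diagonal and no zero row. It is **metric** if it satisfies the triangle inequality; distinct points at distance zero are allowed. A metric is **$\kappa$-doubling** if, for every $\rho$, every ball of radius $2\rho$ is covered by $\kappa$ balls of radius $\rho$.

By a volume argument, every subset of a $p$-dimensional normed space is $5^p$-doubling.

**Definition 2** (Clustering). A **partial clustering** is a family of at least two disjoint non-empty subsets of $X$. Points in none of them are **free**. A **clustering** is a partial clustering without free points.

**Definition 3** (Silhouette). Put
$$f_C(x)=\frac1{|C|}\sum_{y\in C}d(x,y),\qquad a_C(x)=\frac{|C|}{|C|-1}f_C(x),\qquad \psi(a,b)=\frac{b-a}{\max\{a,b\}},$$
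with $\psi(0,0)=0$. If $x$ lies in a cluster $C$ with $|C|\ge2$, let $a(x)=a_C(x)$ and $b(x)=\min_{C'\ne C}f_{C'}(x)$. The **silhouette width** of $x$ is $s(x)=\psi(a(x),b(x))$. Singletons have $s(x)=0$. The **value** of a partial clustering is $\frac1n\sum s(x)$, summed over the points that are not free. For a clustering, this is the ASW.

The function $\psi$ is non-increasing in $a$ and non-decreasing in $b$, so $s(x)=\min_{C'\neq C}\psi(a_C(x),f_{C'}(x))$. In particular, *discarding* a cluster, that is, making its points free, does not lower the silhouette of any remaining point.

**Lemma 1.** *Let $a,b,a',b',\gamma\ge0$ and $z=\max\{a,b\}$. If $a'\le a+\gamma z$ and $b'\ge b-\gamma z$, then $\psi(a',b')\ge\psi(a,b)-4\gamma$.*

**Proof.** The cases $z=0$ and $\gamma\ge1/2$ are immediate. Otherwise, on the segment from $(a,b)$ to $(a+\gamma z,\max\{0,b-\gamma z\})$, the larger coordinate is at least $z/2$. Both partial derivatives of $\psi$ are therefore at most $2/z$ in absolute value. Monotonicity completes the proof. □

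Throughout, $O(\cdot)$ hides only absolute constants. In proofs we assume that $\varepsilon$ is smaller than a suitable absolute constant and that $1/\varepsilon$ is an integer.

## 4. An arbitrarily tight upper bound in bounded dimension

**Theorem 1.** *There is a deterministic algorithm that, given $\kappa$, $\varepsilon>0$ and a $\kappa$-doubling metric $\Delta$, returns a clustering $\mathcal C$ with*
$$\mathrm{ASW}(\mathcal C)\le \mathrm{OPT}(\Delta)\le \mathrm{ASW}(\mathcal C)+\varepsilon .$$
*Its running time is $F(\kappa,\varepsilon)\,|\Delta|^{O(1)}$ for some function $F$, where $|\Delta|$ is the bit length of $\Delta$.*

Two features of the silhouette obstruct a standard geometric dynamic program. First, a few badly placed points can form a small cluster that ruins the silhouettes of many others. Section 4.1 shows how to place such points safely. Second, a few remote members of a cluster $C$ can raise $f_C$ substantially. This helps the neighbors of $C$, so these members cannot simply be removed. Section 4.3 replaces them by nearer points that have the same effect.

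For a non-empty set $C$, let its *center* $c_C$ minimize $f_C$ over $X$, and put $r_C=f_C(c_C)$. The function $f_C$ is 1-Lipschitz, and for all $x$,
$$f_C(x)\ge r_C,\qquad |f_C(x)-d(x,c_C)|\le r_C,\qquad d(x,c_C)\le2f_C(x).\tag{1}$$
By Markov's inequality, at most $\gamma|C|$ points of $C$ lie outside $B(c_C,r_C/\gamma)$.

**Lemma 2.** *Let $0<\eta\le1/4$ and $|C|\ge2$. Let $C'=(C\setminus S)\cup T$, where $S\subseteq C$, $T\cap C=\emptyset$, $|S|,|T|\le\eta|C|$, and*
$$\Big|\sum_{y\in T}d(y,c_C)-\sum_{y\in S}d(y,c_C)\Big|\le\eta\, r_C|C|.$$
*Then $f_{C'}=(1\pm O(\eta))f_C$ and $a_{C'}=(1\pm O(\eta))a_C$ at every point of $X$.*

**Proof.** We have $|d(x,y)-d(y,c_C)|\le d(x,c_C)$. By (1), the sum of the distances from $x$ to the cluster changes by at most $\eta|C|(r_C+2d(x,c_C))\le5\eta|C|f_C(x)$. The denominators $|C|$ and $|C|-1$ change by factors $1\pm2\eta$. □

### 4.1. Placing the free points

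**Lemma 3.** *Let $\gamma>0$ be small. A partial clustering of value $V$ with at most $\gamma^4n$ free points can be turned, in polynomial time, into a clustering with ASW at least $V-O(\gamma)$.*

**Proof.** We may assume that some point is free, so $n\ge\gamma^{-4}$. Call a cluster *large* if it has at least $\gamma n$ points, and *small* otherwise. If a free point lies in $B(c_C,r_C/\gamma^2)$ for some large $C$, add it to one such $C$. Lemma 2 applies to each large cluster with $\eta=\gamma$.

Let $U$ be the set of points that are still free. Let $W$ be a union of small clusters with $\gamma n\le|W|<2\gamma n$. If there is no such union, let $W$ be the union of all small clusters; then $|W|<\gamma n$. Replace the clusters in $W$ by the single cluster $J=U\cup W$, omitted if empty.

At least two clusters remain. This is clear if two clusters are large. If exactly one is large, then $W\ne\emptyset$. If none is large, then $W\neq\emptyset$ and some small cluster lies outside $W$.

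We check the effect of $J$. If $x$ lies in a small cluster outside $W$, then $|W|\ge\gamma n$, and so $f_J(x)\ge(1-\gamma)f_W(x)\ge(1-\gamma)b(x)$.

Now let $x$ lie in a large cluster $C$, with $d(x,c_C)\le r_C/\gamma$. Then $a_C(x)\le4r_C/\gamma$, while every point of $U$ is at distance more than $r_C/\gamma^2-r_C/\gamma$ from $x$. Since $f_J$ is a weighted average of $f_U$ and $f_W$, we get $\psi(a_C(x),f_J(x))\ge\min\{1-O(\gamma),s(x)\}$.

By Lemmas 1 and 2, points of these two kinds lose $O(\gamma)$. There are only $O(\gamma n)$ other points. □

### 4.2. Hierarchical partitions

Put $q=\lceil\kappa^3/\varepsilon\rceil$ and $Q=33q$.

**Lemma 4.** *Let $M\ge Q$, let $R_0>0$ be smaller than every positive distance, and put $R_\ell=M^\ell R_0$. One can construct $q$ hierarchies, each a sequence of successively coarser partitions of $X$ into cells of levels $\ell=0,1,\dots$, with the following properties.*

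1. *Cells of level $\ell$ have diameter at most $R_\ell$. The cells of level 0 are the classes of points at distance zero. There is a single cell once $R_\ell\ge8\operatorname{diam}X$.*
2. *A cell of level $\ell\geq1$ contains at most $k_1=k_1(\kappa,M)$ cells of level $\ell-1$, called its children.*
3. *For each $x$ and $\ell$, the ball $B(x,R_\ell/Q)$ lies in one cell of level $\ell$ in all but an $\varepsilon$ fraction of the hierarchies.*

**Proof.** For $\ell\ge1$, fix an ordered maximal set $Z_\ell$ of points at pairwise distances greater than $R_\ell/8$. Hierarchy $j\in\{0,\dots,q-1\}$ uses the radius $\tau=(1+j/q)R_\ell/8$. Pick a representative of each cell of level $\ell-1$, and assign the cell to the first point of $Z_\ell$ within distance $\tau$ of it. Cells assigned to the same point form a cell of level $\ell$. Its diameter is at most $2(\tau+R_{\ell-1})\le R_\ell$. This gives property 1.

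The children of a cell correspond to distinct points in a ball of radius $2R_\ell$, at pairwise distances greater than $R_{\ell-1}/8$. Doubling gives property 2.

Property 3 is trivial for $\ell=0$. For $\ell\ge1$, the representatives of the cells meeting $B(x,R_\ell/Q)$ are within $w=2R_\ell/Q$ of $x$. They are all assigned to the same point unless $|d(x,z)-\tau|\le w$ for some $z\in Z_\ell$. Such a $z$ lies in $B(x,R_\ell/2)$, which contains at most $\kappa^3$ points of $Z_\ell$. Each $z$ excludes at most one $j$, because $2w<R_\ell/(8q)$. □

### 4.3. The structure of near-optimal clusterings

We want to be able to perturb distances by a small fraction of a cluster's diameter without changing its silhouettes much. By Lemma 1, the following condition suffices.

**Definition 4.** A partial clustering is **$\Lambda$-tame** if, for all distinct clusters $C,C'$ and all $x\in X$,
$$\max\{f_C(x),f_{C'}(x)\}\ge\operatorname{diam}(C)/\Lambda .$$

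Put $A=9/\varepsilon^2$ and $\Lambda=4Q^2A/\varepsilon^4$.

**Proposition 1.** *There is a $\Lambda$-tame partial clustering with $O(\varepsilon n)$ free points and value at least $\mathrm{OPT}(\Delta)-O(\varepsilon)$.*

**Proof.** Start from an optimal clustering $\mathcal C^*$. The *core* of a cluster $C$ is $C^\circ=C\cap B(c_C,r_C/\varepsilon)$, so $|C^\circ|\ge(1-\varepsilon)|C|$. Let $Y$ be the union of the cores, and put $\mu(S)=|S\cap Y|$. Centers, cores and the numbers $r_C$ always refer to $\mathcal C^*$.

Call $C$ *wide* if $\operatorname{diam}C>\Lambda r_C/2$. Since $\operatorname{diam}C\le2|C|r_C$, a wide cluster has $r_C>0$ and
$$|C|>Q^2A/\varepsilon^4.\tag{2}$$
Put $\rho_C=r_C/\varepsilon^3$. Call a wide cluster *isolated* if
$$\mu(B(c_C,A\rho_C))\le(1+\varepsilon)\,\mu(B(c_C,\rho_C)).$$

*Step 1: merging around isolated clusters.* Go through the isolated clusters in order of decreasing $\rho_C$. Select $C$ if $B(c_C,A\rho_C/3)$ is disjoint from the corresponding balls of all clusters selected before it. The *shell* of a selected cluster is $B(c_C,A\rho_C)\setminus B(c_C,\rho_C)$. By isolation and disjointness, the shells together contain at most $\varepsilon n$ points of $Y$.

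Let $C_0$ be selected, and write $c=c_{C_0}$ and $\rho=\rho_{C_0}$. Say that $C_0$ *captures* a cluster $C$ if $f_C(c)\le\rho/\varepsilon$. By (1), the core of such a cluster lies within $2\rho/\varepsilon+\rho/\varepsilon^2\le A\rho/3$ of $c$. Hence no cluster is captured twice. Replace the clusters captured by $C_0$ with one *new* cluster $N$, consisting of their core points in $B(c,\rho)$. Since $C_0$ captures itself, $N\supseteq C_0^\circ$.

Discard every isolated cluster $C$ that is not captured. Its ball meets the ball of some selected $C_0$ with $\rho\ge\rho_C$, so $C^\circ\subseteq B(c,A\rho)$. If $C^\circ$ met $B(c,\rho)$, then $f_C(c)\le3\rho$ and $C$ would be captured. So $C^\circ$ lies in a shell. Every point freed in this step thus lies in a shell or outside $Y$, and there are at most $2\varepsilon n$ such points.

Call the remaining clusters of $\mathcal C^*$ *old*. With $N,C_0,c,\rho$ as above, every other current cluster $C$ satisfies $f_C(c)\ge\rho/\varepsilon$. Indeed, an old cluster is not captured, and another new cluster lies outside $B(c,A\rho/3)$. Hence
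$$f_C(x)\ge\rho/\varepsilon-d(x,c)\quad\text{for all }x.\tag{3}$$
For $x\in N$ we have $a_N(x)\le2\rho$, so the silhouette of $x$ is now $1-O(\varepsilon)$.

For $x$ in an old non-singleton cluster $C$, (1) and (3) give
$$f_N(x)\ge f_{C_0}(x)-2\rho,\qquad a_C(x)+f_{C_0}(x)\ge\rho/\varepsilon-\rho .$$
By Lemma 1, $\psi(a_C(x),f_N(x))\ge\psi(a_C(x),f_{C_0}(x))-O(\varepsilon)$, so $x$ loses $O(\varepsilon)$. All these estimates remain valid if each new cluster is replaced by a subset with at least two points.

*Step 2: choosing substitutes for remote points.* Apply Lemma 4 with $M=Q$. For a wide old cluster $C$, take the least $\ell$ with $R_\ell/Q\ge A\rho_C$. By averaging, there is a hierarchy in which $B(c_C,A\rho_C)$ lies in a cell $P_C$ of this level, except for clusters of total size at most $\varepsilon n$. Discard the exceptions. For the others, $\operatorname{diam}P_C\le Q^2A\rho_C$. No old cluster is isolated, so
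$$\mu\big(P_C\setminus B(c_C,\rho_C)\big)\ge\varepsilon\,\mu(P_C)/2.\tag{4}$$

Process the wide old clusters in order of increasing $|P_C|$. For each $C$, form a set $T_C$ by picking points of $(Y\cap P_C)\setminus B(c_C,\rho_C)$ that have not been picked before. Stop as soon as
$$\sum_{y\in T_C}d(y,c_C)\ge\sum_{y\in C\setminus C^\circ}d(y,c_C).\tag{5}$$
The right-hand side is at most $r_C|C|$, and each pick contributes more than $\rho_C$. So at most $\varepsilon^3|C|+1\le2\varepsilon^3|C|\le4\varepsilon^3|C^\circ|$ picks are needed.

The supply never runs out. An earlier cell that meets $P_C$ is contained in $P_C$, and so is the core of its cluster. Hence the picks inside $P_C$, including those for $C$, number at most $4\varepsilon^3\mu(P_C)$, which is less than the bound in (4).

By (2), the two sides of (5) differ by at most $\operatorname{diam}P_C\le\varepsilon r_C|C|$. Also $T_C\cap C=\emptyset$, since $C\cap Y\subseteq B(c_C,\rho_C)$.

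*Step 3: substitution.* Let $T=\bigcup T_C$, so $|T|\le2\varepsilon^3n$. Discard every current cluster $C$ with $|C\cap T|>\varepsilon^2|C|$. These have total size at most $2\varepsilon n$. Replace each remaining wide old cluster $C$ by $(C^\circ\setminus T)\cup T_C$, and each other remaining cluster $C$ by $C\setminus T$. The resulting clusters are disjoint, and $O(\varepsilon n)$ points have been freed or moved in Steps 2 and 3.

For a remaining old cluster $C$, the set $C\cap T$ lies in the core, so its distances to $c_C$ sum to at most $\varepsilon r_C|C|$. Thus Lemma 2 applies with $\eta=2\varepsilon$, unless $C$ is a singleton, in which case it is unchanged. The remaining new clusters keep at least two points. By Lemma 1 and Step 1, all but $O(\varepsilon n)$ points lose only $O(\varepsilon)$ relative to $\mathcal C^*$.

We check tameness. A modified old cluster $C'$ arising from $C$ has diameter at most $\Lambda r_C/2$, and $f_{C'}\ge r_C/2$ everywhere. A modified new cluster $N'$ has diameter at most $2\rho$, and every other cluster $C'$ has $f_{C'}(c)\ge\rho/(2\varepsilon)$. Hence $f_{N'}+f_{C'}\ge\rho/(2\varepsilon)-\rho\ge4\rho$ everywhere. This proves the proposition if at least two clusters survive.

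*Step 4: a single survivor.* Otherwise exactly one cluster survives, and it has $(1-O(\varepsilon))n$ points. If it is new, take $c,\rho$ as in Step 1. If it arises from an old cluster $C$, take $c=c_C$ and $\rho=r_C/\varepsilon$. In both cases $B(c,\rho)$ has $(1-O(\varepsilon))n$ points.

If some $z$ has $d(z,c)>\rho/\varepsilon$, then $\{B(c,\rho),\{z\}\}$ is tame and has value $1-O(\varepsilon)$. Such a $z$ exists when the survivor is new, because $C_0$ is wide. In the remaining case, $\operatorname{diam}X\le2r_C/\varepsilon^2$. Take $C$ together with any other cluster of $\mathcal C^*$. This pair is tame because $f_C\ge r_C$, and it arises from $\mathcal C^*$ by discarding $O(\varepsilon n)$ points. □

### 4.4. Algorithm

Put $G=\Lambda/\varepsilon$ and $M=G^{1/\varepsilon}$. Let $d_{\min}$ be the least positive distance. We use the hierarchies of Lemma 4 for each of the choices $R_0=d_{\min}G^{-i}$, $1\le i\le1/\varepsilon$. Each is viewed as a tree whose root is at the first level with $R_\ell\ge8\operatorname{diam}X$.

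Fix one hierarchy. The *parts* of a cell are its children. A cell of level 0 has itself as its only part. We describe a cluster by the number of points it takes from each part of some cell.

**Definition 5.** A **plan** assigns to every cell a list, possibly empty, of nonzero vectors $v=(v_J)$ of non-negative integers indexed by its parts. It is *executed* from the bottom up: each vector becomes a cluster by taking $v_J$ arbitrary free points from each part $J$. A child is **occupied** if it or one of its descendants has a non-empty list.

Let $d^-(I,J)$ and $d^+(I,J)$ be the least and greatest distances between two sets. Put $|v|=\sum_Jv_J$ and $f^\pm(v,I)=\sum_Jv_Jd^\pm(I,J)/|v|$. A plan is **valid** if it has at least two vectors in total, its execution never runs out of points, and
$$f^-(v,I)\ge R_{\ell-1}\tag{6}$$
for every vector $v$ at a cell of level $\ell\ge1$ and every occupied child $I$ of that cell.

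For a vector $v$ with $|v|\ge2$ at a cell $P$ of level $\ell$, and a part $I$ of $P$, define
$$\hat a(v,I)=\frac{|v|}{|v|-1}f^+(v,I),$$
$$\hat b(v,I)=\min\Big\{R_\ell,\ \ d^-(I,X\setminus P),\ \ \min_{J\text{ occupied}}d^-(I,J),\ \ \min_{v'}f^-(v',I)\Big\}.$$
Here $J$ ranges over the occupied children of $P$, $v'$ ranges over the other entries of the list at $P$, and empty minima are infinite. The **score** of the plan is $\frac1n\sum v_I\,\psi(\hat a(v,I),\hat b(v,I))$, summed over all such $P,v,I$.

**Lemma 5.** *Every execution of a valid plan has value at least its score.*

**Proof.** Let $x\in I$ be taken by a vector $v$ at $P$, with $|v|\ge2$. Clearly $a(x)\le\hat a(v,I)$. Let $C'$ be another cluster, created at a cell $P'$. If $P'$ is disjoint from $P$, a proper descendant of $P$, or $P$ itself, then $f_{C'}(x)$ is at least the second, third or fourth term of $\hat b$, respectively. If $P'$ is a proper ancestor of $P$, then $x$ lies in an occupied child of $P'$, and (6) gives $f_{C'}(x)\ge R_\ell$. Thus $b(x)\ge\hat b(v,I)$. □

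Put $k_2=2Mk_1$ and $k_0=2(k_2+1)^{k_1}$. Call a plan **short** if every list has at most $k_0$ vectors and all coordinates lie in $\{0\}\cup\{\lceil(1+\varepsilon)^i\rceil:i\ge0\}$.

**Proposition 2.** *There is an absolute constant $c_1$ such that one of the hierarchies has a short valid plan with at most $c_1\varepsilon n$ free points and score at least $\mathrm{OPT}(\Delta)-c_1\varepsilon$.*

**Proof.** Take the partial clustering of Proposition 1, and fix a point $y_C$ in each cluster $C$.

*Choosing the hierarchy.* A cluster of diameter zero is *housed* in its cell of level 0. For a cluster of diameter $\sigma>0$, define $\ell$ by $R_{\ell-1}<\sigma\le R_\ell$. It is housed in a cell $P$ of level $\ell$ if
$$GR_{\ell-1}<\sigma\le R_\ell/G\qquad\text{and}\qquad B(y_C,R_\ell/Q)\subseteq P.$$
The first condition fails for at most two choices of $R_0$. So in a uniformly random hierarchy, each cluster is unhoused with probability at most $3\varepsilon$. By Markov's inequality and a union bound, some hierarchy houses two prescribed clusters and leaves at most $6\varepsilon n$ points in unhoused clusters. Discard the unhoused clusters. Describe every other cluster by its count vector at its cell. This plan never runs out of points, since the clusters are disjoint.

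*Validity and score.* At level 0 we have $\hat a=0$. Then $\psi(\hat a,\hat b)=1$ unless the cell houses another cluster, in which case $\psi(\hat a,\hat b)=0=s(x)$.

Now let $C$, with vector $v$ and diameter $\sigma$, be housed in a cell $P$ of level $\ell\ge1$. Write $R=R_{\ell-1}$, so that $R<\varepsilon\sigma/\Lambda$. An occupied child $I$ contains another cluster $C'$. For $x\in C'$ we have $f_{C'}(x)\le R$, so tameness gives $f_C(x)\ge\sigma/\Lambda$. Hence $f^-(v,I)\ge R/\varepsilon-2R\ge2R$. This is (6) with a factor of two to spare.

Let $x\in C$ lie in the part $I$. Then $\hat a(v,I)\le a_C(x)+4R$, and $a_C(x)\le\sigma$. The first two terms of $\hat b(v,I)$ are at least $R_\ell/Q-2\sigma\ge(1/\varepsilon-2)\sigma$. Each other term is at least $f_{C'}(x)-2R$ for some cluster $C'\ne C$, and tameness gives $R\le\varepsilon\max\{a_C(x),f_{C'}(x)\}$. By Lemma 1,
$$\psi\big(\hat a(v,I)+R,\ \hat b(v,I)\big)\ge s(x)-O(\varepsilon).\tag{7}$$

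*Shortening the lists.* The *type* of $v$ is $(\lfloor k_2v_J/|v|\rfloor)_J$. In each list and for each type that occurs, keep one vector and replace the others, if any, by their sum. At most $k_0$ vectors remain in each list, and at least two remain in total.

For a sum of vectors, $f^-$ is a weighted average of the former values. So (6) keeps its slack, and no point's $\hat b$ decreases. At level $\ell\ge1$, a point's $f^+$ rises by at most $k_1R_\ell/k_2$, so its $\hat a$ rises by at most $R$. This is allowed for in (7). At level 0, $\hat a$ is still zero and the score does not decrease.

Finally, round each coordinate down to an allowed value. This divides it by at most $1+\varepsilon$, frees at most $\varepsilon n$ points, and changes $f^\pm$, $\hat a$ and $\hat b$ by factors $1\pm O(\varepsilon)$. The plan remains valid, and its score falls by $O(\varepsilon)$. □

**Algorithm 1:** Silhouette upper bound.

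1. Construct the $q/\varepsilon$ hierarchies.
2. Over all hierarchies, find a short valid plan of maximum score among those with at most $c_1\varepsilon n$ free points.
3. Execute the plan, and complete the result by Lemma 3 with $\gamma=\Theta(\varepsilon^{1/4})$.

**Proof of Theorem 1.** By Proposition 2 and Lemmas 3 and 5, the output has ASW at least $\mathrm{OPT}(\Delta)-O(\varepsilon^{1/4})$. Rescaling $\varepsilon$ gives the stated guarantee. It remains to implement step 2.

The *state* of a cell records how many of its points are free after its subtree has been executed, and whether the subtree has zero, one, or at least two vectors. From the bottom up, we compute the best score of the subtree for each state.

At a cell, enumerate its list and its set of occupied children. These determine condition (6) and the cell's own contribution to the score. Then combine the children one at a time, requiring child $J$ to have the chosen occupancy and at least $\sum_vv_J$ free points. This takes $O(k_1n^2)$ operations. At level 0, one only checks that the cell has enough points.

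Each coordinate has $O(\varepsilon^{-1}\log n)$ possible values, so there are at most $2^{k_1}\,O(\varepsilon^{-1}\log n)^{k_0k_1}$ choices per cell. This is at most $n$ times a function of $\kappa$ and $\varepsilon$. The number of cells and the bit lengths of all scores are polynomial in $|\Delta|$, up to factors depending on $\kappa$ and $\varepsilon$. □

## 5. Limits of efficiently computable bounds

**Theorem 2.** *Let $0<\varepsilon<1/2$.*

*(a) For dissimilarity matrices, it is NP-hard to distinguish $\mathrm{OPT}(\Delta)\ge1-\varepsilon$ from $\mathrm{OPT}(\Delta)\le\varepsilon$.*

*(b) There is $c>0$ such that, for Euclidean distance matrices, it is NP-hard to distinguish $\mathrm{OPT}(\Delta)\ge c$ from $\mathrm{OPT}(\Delta)\le\varepsilon c$.*

The difficulty is to make *every* clustering poor, whatever its number of clusters. We place points on the vertices of a graph and let dissimilarity grow very slowly with graph distance. Adjacent points then see each cluster almost identically, so they cannot both have good silhouettes in different clusters. A cluster can escape this only by containing certain marker points. Clusters compete for the markers, and the competition encodes a hard problem.

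### 5.1. Construction

We use the following standard consequence of the PCP theorem [14] and parallel repetition [15], in the bounded-occurrence form obtained from [16].

**Fact** (Label cover). *For every $\varepsilon>0$ there is $h_0$ for which the following problem is NP-hard. The input is a system of $N$ constraints, each on two variables. Every variable has at most $h_0$ possible values and occurs in at most $h_0$ constraints. One must distinguish the case in which all constraints can be satisfied (YES) from the case in which no assignment satisfies more than $\varepsilon N$ of them (NO).*

*Tokens.* An *option* of a constraint $u$ is a satisfying assignment to its two variables. Give $u$ two private tokens. For each pair of inconsistent options of different constraints, create a token shared by these two constraints. Let $E_u$ be the set of tokens of $u$. Then $|E_u|\le h$ for a constant $h=h(\varepsilon)$.

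The *bundle* of an option of $u$ consists of the tokens created from that option and the two private tokens of $u$. Disjoint bundles correspond exactly to consistent options of different constraints. So in the YES case there are $N$ pairwise disjoint bundles, one per constraint. In the NO case there are at most $\varepsilon N$.

*Colors.* Label the tokens greedily from $\{1,\dots,2h\}$ so that labels are distinct within each $E_u$. A *color* is a set $j$ of labels, so there are $\chi=4^h$ colors. Let $F_u(j)$ be the set of tokens of $E_u$ with label in $j$, provided that this set meets every bundle of $u$. Otherwise let $F_u(j)=E_u$. Then:

- **(F1)** $F_u(j)$ meets every bundle of $u$.
- **(F2)** For each $S\subseteq E_u$, some color $j$ has $|F_u(j)\cap S|\le1$. If $S$ contains no bundle of $u$, some color has $F_u(j)\cap S=\emptyset$.
- **(F3)** For each token $e$, some color $j$ has $e\notin F_u(j)$ for all $u$.

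For (F2), use the label of a private token, or the labels of $E_u\setminus S$. For (F3), use all labels except that of $e$.

*Constants.* Put $n_0=12h^2/\varepsilon$ and $\zeta=\varepsilon/n_0$. Choose an integer $D\ge8/\zeta$ with $(1+\zeta/8)^D\ge1+2n_0/\varepsilon$. Put $t=2^{D+1}/\zeta$ and $\xi=\zeta/(2\chi t)$.

**Lemma 6.** *There is a graph $\Gamma$ on some number $\nu$ of vertices, with girth greater than $4D/\zeta$ and with colored edges, in which every set $S$ of at least $\xi\nu$ vertices spans more than $(t+1)|S|$ edges of each color.*

**Proof.** Put $z=32(t+2)/\xi^2$, and let $\nu$ be large. Independently, let each pair of vertices be an edge of color $j$ with probability $z/\nu$ for each $j$. A set of at least $\xi\nu$ vertices spans at least $8(t+2)\nu$ edges of a given color in expectation. By the Chernoff bound, it spans fewer than $4(t+2)\nu$ with probability at most $e^{-(t+2)\nu}$. This allows a union bound over all sets and colors. The expected number of cycles of length at most $4D/\zeta$ is bounded independently of $\nu$. With high probability there are at most $\nu$ such cycles, and we delete one edge from each. □

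Fix such a graph, which depends only on $\varepsilon$.

*Points.* For every constraint $u$ and vertex $v$ of $\Gamma$, create a *block* $(u,v)$ of $n_0$ *clients* of $u$, located at $v$. For every token $e$ and vertex $v$, create one *marker* $(e,v)$, located at $v$. Two points have the *same kind* if they are clients of the same constraint or markers of the same token. Define a symmetric function $\delta$ on pairs of distinct points as follows.

- For points of the same kind at $v$ and $w$, let $\delta=\min\{D,\operatorname{dist}_\Gamma(v,w)\}$.
- For a marker $(e,v)$ and a client of $u$ at $w$, where $e\in E_u$, use the same formula after deleting from $\Gamma$ each edge at $v$ whose color $j$ satisfies $e\in F_u(j)$.
- For all other pairs, let $\delta=D$.

For a rational constant $0<\beta\le\zeta/8$, to be chosen later, put
$$\lambda=1+\beta,\qquad d(x,y)=\lambda^{\delta(x,y)}\ \ (x\ne y),\qquad W=\lambda^D-1,\qquad\omega=W/\lambda^D .$$
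The matrix can be built in polynomial time. Its off-diagonal entries lie in $[1,1+W]$, so every silhouette is at most $\omega$. Since $\omega\ge\min\{1,\beta D\}/2$ and $\lambda\le2$, we have
$$\beta\le\zeta\omega/4,\qquad W/t\le\zeta\omega/2.\tag{8}$$

### 5.2. The YES case

**Proposition 3.** *In the YES case, $\mathrm{OPT}(\Delta)\ge1-3\varepsilon$ if $\beta=\zeta/8$, and $\mathrm{OPT}(\Delta)\ge W/(8n_0)$ if $W\le1$.*

**Proof.** Allocate each token to a constraint that has it, in such a way that every constraint receives a whole bundle. For each $(u,v)$, form a cluster from the block $(u,v)$ and the markers at $v$ of the tokens allocated to $u$. It has at most $n_0+h\le2n_0$ points, and each of its clients has $a=1$.

Let $x$ be a client of $u$ at $w$. We claim that every other cluster contains a point $y$ with $\delta(x,y)=D$. This is clear except for the cluster of a block $(u,v)$ with $0<\operatorname{dist}_\Gamma(v,w)<D$. Let $j$ be the color of the first edge of the shortest path from $v$ to $w$. By (F1), this cluster has a marker $(e,v)$ with $e\in F_u(j)$. That first edge is deleted for this marker, and by the girth condition all other paths are longer than $D$. This proves the claim, so $b(x)\ge1+W/(2n_0)$.

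If $\beta=\zeta/8$, then $W\ge2n_0/\varepsilon$, and clients have $s\ge1-\varepsilon$. Markers form at most an $\varepsilon$ fraction of the points, which gives the first bound.

If $W\le1$, clients have $s\ge W/(3n_0)$. A marker has $a\le1+hW/n_0$ and $b\ge1$, so $s\ge-hW/n_0$. The silhouettes in each cluster therefore sum to at least $W/3-h^2W/n_0\ge W/4$. □

### 5.3. The NO case

Fix an arbitrary clustering. Call a point *good* if $s(x)>\zeta\omega$.

**Lemma 7.** *The locations of the good points of any cluster $C$ induce a forest in $\Gamma$.*

**Proof.** A good point $x\in C$ has $a(x)<(1-\zeta\omega)\lambda^D=\lambda^D-\zeta W$. So more than a $\zeta$ fraction of the points $y\in C\setminus\{x\}$ have $\delta(x,y)<D$. Counting $x$ itself, more than $\zeta|C|$ points of $C$ are located at graph distance less than $D$ from $x$.

By the girth condition, any cycle contains $1/\zeta$ vertices at pairwise distances at least $2D$. If these were all locations of good points of $C$, we would obtain $1/\zeta$ disjoint subsets of $C$, each with more than $\zeta|C|$ points. □

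**Lemma 8.** *Let $x,x'$ be good points of the same kind at adjacent vertices. Suppose that $x\in C$, $x'\notin C$ and $a(x)\le a(x')$. Call $y\in C\setminus\{x\}$ a jump if $\delta(x',y)>\delta(x,y)+1$. If there are at most $k$ jumps, then*
$$s(x')\le\beta+\frac{kW}{|C|\,a(x')}.$$

**Proof.** A jump satisfies $d(x',y)\le d(x,y)+W$. Every other $y\in C\setminus\{x\}$ satisfies $d(x',y)\le\lambda d(x,y)$. Also $d(x',x)=\lambda\le\lambda a(x)$. Hence
$$b(x')\le f_C(x')\le\lambda a(x)+kW/|C|\le\lambda a(x')+kW/|C|.$$
Since $s(x')>0$, we have $s(x')\le b(x')/a(x')-1$. □

**Proposition 4.** *In the NO case, $\mathrm{OPT}(\Delta)\le4\varepsilon\min\{1,W/n_0\}$.*

**Proof.** We treat markers and clients separately.

*Markers.* Fix a token $e$ and a color $j$ as in (F3). Let $S$ be the set of vertices $v$ for which $(e,v)$ is good, and consider the edges of color $j$ inside $S$. By Lemma 7, at most $|S|$ of them have both markers in the same cluster. Orient each of the others from $v$ to $v'$ so that $x=(e,v)$ and $x'=(e,v')$ satisfy $a(x)\le a(x')$. Let $C$ be the cluster of $x$. By Lemma 8 and (8), each edge leaving $v$ has more than $|C|/t$ jumps.

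A jump $y$ has $\delta(x,y)<D$ and is not a marker of $e$. So it is a client, and $\delta(x,y)$ is the length of the unique shortest path in $\Gamma$ from $v$ to the location of $y$. This path must begin with the edge $vv'$. Otherwise it avoids $v'$, by the girth condition, and we can prepend the edge $v'v$. By (F3), that edge is not deleted for $x'$, so $\delta(x',y)\le\delta(x,y)+1$, a contradiction.

Hence different edges leaving $v$ have disjoint sets of jumps, and fewer than $t$ edges leave $v$. Thus $S$ spans at most $(t+1)|S|$ edges of color $j$, so $|S|<\xi\nu$ by Lemma 6. At most a $\zeta$ fraction of the markers are therefore good.

*Clients.* Suppose that two clients $x,x'$ of one block lie in different non-singleton clusters, with $x\in C$ and $a(x)\le a(x')$. Then
$$f_C(x')=\frac{1+(|C|-1)a(x)}{|C|}\le a(x'),$$
so $s(x')\le0$. Hence the good clients of a block all lie in one cluster, and they have the same values of $a$ and $s$.

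Consider a block $(u,v)$ with good clients, lying in the cluster $C$. Let $H=\{e\in E_u:(e,v)\in C\}$. Put $k=1$ if $H$ contains a bundle of $u$, and $k=0$ otherwise. By (F2), choose a color $j$ with $|F_u(j)\cap H|\le k$. The *class* of the block is $(j,k,\min\{|C|,t\})$. Call the block *exceptional* if its good clients $x$ satisfy
$$s(x)>\zeta\omega+\frac{kW}{|C|\,a(x)}.$$

Take exceptional blocks $(u,v)$ and $(u,v')$ of the same class, joined by an edge of the color $j$ of that class. We claim that their good clients $x,x'$ lie in the same cluster. Suppose instead that they lie in $C\ne C'$, with $a(x)\le a(x')$.

Graph distance changes by at most one along an edge that is not deleted. So a jump must be a marker $(e,v)$ or $(e,v')$ with $e\in F_u(j)$. The latter has $\delta=0$ to $x'$ and is not a jump. Hence there are at most $k$ jumps. If $|C|=|C'|$, Lemma 8 contradicts the assumption that $(u,v')$ is exceptional. Otherwise $|C|\ge t$, and Lemma 8 with (8) gives $s(x')\le\zeta\omega$, again a contradiction.

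By the claim and Lemma 7, for fixed $u$, the edges of color $j$ among the exceptional blocks of this class form a forest. By Lemma 6, there are fewer than $\xi\nu$ such blocks. There are at most $2\chi t$ classes, so at most a $\zeta$ fraction of all blocks are exceptional.

*Summation.* Good markers and exceptional blocks contain at most $\zeta n$ points, each with $s\le\omega$. Therefore
$$\sum_xs(x)\le2\zeta\omega n+{\sum_x}'\min\Big\{1,\frac{W}{|C(x)|\,a(x)}\Big\},\tag{9}$$
where $C(x)$ is the cluster of $x$, and $\sum'$ runs over the good clients of blocks with $k=1$.

Group the terms of $\sum'$ by location $v$ and cluster $C$. At a fixed vertex, different clusters contain disjoint sets of markers, so the groups yield pairwise disjoint bundles. Hence there are at most $\varepsilon N\nu$ groups in total.

Each group contributes at most $W$, since $a\ge1$. It also contributes at most $2n_0$. This is clear if the group has $g\le2n_0$ members. If $g>2n_0$, each member has $\delta=D$ to at least $g-n_0\ge g/2$ others. Then $|C|a(x)\ge gW/2$, and the group contributes at most 2.

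Since $n\ge n_0N\nu$ and $\omega\le\min\{1,W\}$, dividing (9) by $n$ gives
$$\mathrm{ASW}\le2\zeta\omega+\varepsilon\min\{2,W/n_0\}\le4\varepsilon\min\{1,W/n_0\}.\qquad\square$$

**Proof of Theorem 2.** For (a), take $\beta=\zeta/8$. Propositions 3 and 4 give the gap $1-3\varepsilon$ versus $4\varepsilon$.

For (b), note that each point has $\delta<D$ to at most $h'=(2n_0+h)\nu$ others. Choose the constant $\beta$ so small that $h'(\lambda^{2D}-1)\le1$. Then $W\le1$. Consider the symmetric matrix with diagonal entries $\lambda^{2D}/2$ and off-diagonal entries $(\lambda^{2D}-d(x,y)^2)/2$. It is diagonally dominant, so it is the Gram matrix of some vectors. The distance between the vectors of $x$ and $y$ is exactly $d(x,y)$, so $\Delta$ is Euclidean. With $c=W/(8n_0)$, the two propositions give the gap $c$ versus $32\varepsilon c$.

In both cases, rescaling $\varepsilon$ completes the proof. □

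**Remark.** Proposition 4 covers all clusterings, while the clustering in Proposition 3 has $N\nu$ clusters of size at least $n_0$. So Theorem 2 also holds when the number of clusters is part of the input. It likewise holds under any fixed minimum cluster size, which is the constrained setting of [1].

## 6. Summary

### 6.1. Limitations

*Running time.* The factor $F(\kappa,\varepsilon)$ in Theorem 1 is far too large for practical use. Since every metric on $n$ points is $n$-doubling, Theorem 2(b) shows that the dependence on $\kappa$ cannot be polynomial for all fixed $\varepsilon$, unless P = NP.

*Constraints.* Theorem 1 concerns the global maximum. Its proof merges and discards clusters, so it does not preserve a prescribed number of clusters or a minimum cluster size.

*Worst-case instances.* Theorem 2 does not prevent simple bounds such as that of [1] from being informative on particular datasets. In part (b), the constant $c$ is small, and the best additive error achievable for arbitrary metrics remains open.

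### 6.2. Conclusion

In bounded dimension, the gap between any clustering and the silhouette-optimal one can be determined to any fixed accuracy in polynomial time. For arbitrary dissimilarities, it is NP-hard even to tell data with an almost perfect clustering from data on which every clustering has ASW near or below zero. Any efficient upper bound with a general tightness guarantee must therefore rely on structure in the data. A natural next step is to use Proposition 1 to design bounds that are fast in practice in low dimension.
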